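# Fine-Tuning Two-Layer ReLU Bandits in Polynomial Time: A Sharp Width Threshold under LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits that start from a source-trained two-layer ReLU network of width $m$ and must adapt to a nearby target network. The source network is any point within distance $R\in[1,\sqrt m]$ of a paired Gaussian initialization, and the target lies within distance $S\le R$ of the source network. Rewards are bounded. The $K$ candidates of each round are arbitrary vectors in the unit ball, chosen independently of the initialization. The usual linearization in tangent features adds $TS(R/\sqrt m)^{1/3}$ to the regret bound over $T$ rounds. We propose Anchored-NeuralCB, which is given $R$ and $S$, runs in polynomial time for every fixed $k$, and has expected regret
$$\widetilde O\Big(\sqrt K\,\big[S^{1/2}T^{3/4}+TS\,(R/\sqrt m)^{(k+1)/(k+3)}\big]\Big).$$
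We prove matching lower bounds for two arms when $m,R,S$ are fixed powers of $T$, with $R\to\infty$ and $S\ge T^{-1/2}$. If learning parity with noise (LPN) is hard, no polynomial-time algorithm improves by a power of $T$ on the limit $k\to\infty$ of this bound, capped at $T$. With unlimited computation the second term disappears. In this regime and under LPN, whenever sublinear regret is possible, polynomial time reaches the statistically optimal regret exponent exactly when the width is at least of order $SR^2\sqrt T$.

## 1 Introduction

Fine-tuning rests on the expectation that a network trained on a source task needs only a small change of weights to solve a related target task. In a contextual bandit this change must be learned from the rewards of the learner's own actions, and a smaller change should require less exploration.

Transfer-NeuralUCB (Anonymous, 2027) makes this precise by centering NeuralUCB (Zhou et al., 2020) at the source-trained weights. Its analysis replaces the network by a linear model in tangent features. For ReLU networks the standard bound on the resulting error decays only like $m^{-1/6}$. This error is paid in every round, so the width must be polynomial in the horizon. Related requirements appear throughout the theory of neural bandits, and it is unclear whether they come from the proofs, the algorithms, or the problem. We therefore ask: *how wide must a pretrained network be before a nearby target can be learned efficiently at the best possible rate?*

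We answer this question for two-layer networks and candidates that are independent of the initialization. Our method, **Anchored-NeuralCB**, adds nonlinear corrections to the tangent features. Each correction describes how one neuron crosses its kink, as seen through $k$ previously observed candidates, which we call anchors. As $k$ grows, the approximation error improves from $m^{-1/6}$ towards $m^{-1/2}$. The guarantee is uniform over the candidates and over all nearby networks, and it needs no density or eigenvalue condition.

The remaining error is a computational barrier. An inefficient learner avoids it at every width. Under LPN, when the weights may travel a distance that grows like any positive power of $T$, an efficient learner cannot reduce it by a power of $T$. In this model, overparameterization is statistically unnecessary but is required for efficient learning at the optimal rate, and we determine how much is required.

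Appendix A discusses earlier work.

## 2 Problem Setting

### 2.1 Notation and learning phases

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$. All norms are Euclidean. The letters $C,c$ denote positive universal constants, and $\widetilde O$ hides logarithms and factors depending only on $k$.

**Source phase.** An arbitrary procedure turns an initialization $\theta_0$ into a parameter $b$. We use only the distance that it travels.

**Online phase.** In round $t\in[T]$ the learner sees a set $\mathcal A_t$ of $K\ge2$ candidates, selects $z_t\in\mathcal A_t$, and receives a reward $Y_t$ with mean $r_{\rm tar}(z_t)$. The regret is
$$R_T=\sum_{t=1}^T\Big[\max_{z\in\mathcal A_t}r_{\rm tar}(z)-r_{\rm tar}(z_t)\Big].$$
We list all candidates in order of appearance as $x_1,\dots,x_n$, where $n=KT$.

### 2.2 Network and tangent features

For even $m$ and $\theta=(a_j,w_j)_{j\le m}$, let
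$$f(z;\theta)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j^\top z),\qquad z\in\mathbb R^d .$$
The paired initialization $\theta_0$ has $w_j^0=w^0_{j+m/2}\sim N(0,I_d)$, independently for $j\le m/2$, and $a_j^0=-a^0_{j+m/2}=1$. Thus $f(\cdot;\theta_0)=0$. Up to constants, our distances are the rescaled distances $\sqrt m\,\|\theta-\theta'\|$ of Anonymous (2027).

From now on $(a_j,w_j)$ are the coordinates of $b$. We write $f_b=f(\cdot;b)$ and $\Lambda=\log(4mn)$. The tangent feature at $b$ is
$$\phi_b(z)=m^{-1/2}\big(\sigma(w_j^\top z),\ a_j\mathbf 1\{w_j^\top z>0\}\,z\big)_{j\le m}.$$

## 3 Anchored-NeuralCB

The algorithm builds a dictionary of corrections from the source network (Section 3.1). It then learns a combination of tangent features and corrections from target rewards (Section 3.2). Fix an integer $k\ge0$, let $R,S$ be the radii in Assumption 4.2, and set
$$p=k+1,\qquad \beta=\frac p{p+2},\qquad \rho=\frac R{\sqrt m},\qquad \varepsilon=\sqrt p\,\Lambda S\rho^{\beta},\qquad G=2\sqrt\Lambda+3 .$$

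### 3.1 Initialization: anchored corrections

When a pre-activation moves from $y$ to $y+t$, linearization misses
$$\kappa(y,t)=\sigma(y+t)-\sigma(y)-\mathbf 1\{y>0\}\,t .$$
This equals $\sigma(y+t)$ for $y\le0$ and $\sigma(-y-t)$ for $y>0$. Hence
$$\kappa(y,\cdot)\text{ is 1-Lipschitz},\qquad 0\le\kappa(y,t)\le|t|,\qquad \kappa(y,t)=0\ \text{ if }|y|\ge|t|. \tag{1}$$

A neuron is therefore nonlinear only on the candidates in a thin slab around its kink. A typical slab contains few candidates, but the target may move exactly those neurons whose slabs are crowded. We will show that crowding is mostly caused by candidates that are nearly linearly dependent. A few of them then describe the rest.

**Anchors.** An anchor set is a set $I=\{i_1<i_2<\cdots\}\subseteq[n]$ with $|I|\le k$. Let $\Pi_{I,i}$ be the orthogonal projection onto $\operatorname{span}\{x_s:s\in I,\ s\le i\}$, and put
$$\operatorname{dist}_I(i)=\|x_i-\Pi_{I,i}x_i\| .$$
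Let $e_1,e_2,\dots$ be the Gram–Schmidt vectors of $x_{i_1},x_{i_2},\dots$, with $e_l=0$ for a linearly dependent anchor. Define $\xi_I(i)\in\mathbb R^k$ by $\xi_I(i)_l=\mathbf 1\{i_l\le i\}\,e_l^\top x_i$, padded with zeros.

**Dictionary.** The dictionary $\mathcal D$ consists of the functions
$$\psi(i)=\pm\frac1s\,\kappa\big(w_j^\top x_i,\ s\,q^\top\xi_I(i)\big). \tag{2}$$
They are indexed by a sign, a neuron $j$, an anchor set $I$, a scale $s\in\{S/m,2S/m,\dots,S\}$, and a vector $q\in(m^{-1}\mathbb Z)^k$ with $\|q\|\le1$. For candidates in the unit ball, (1) gives $|\psi|\le1$. The zero function belongs to $\mathcal D$, and
$$|\mathcal D|\le2m^2(n+1)^k(2m+1)^k\le(4mn)^{k+2}.$$
The index set is known in advance, and $\psi(i)$ depends only on $b$ and $x_1,\dots,x_i$.

### 3.2 Adapting to the target task

For $\|v\|\le S$ and a distribution $\pi$ on $\mathcal D$, define
$$g_{v,\pi}(i)=f_b(x_i)+v^\top\phi_b(x_i)+2S\sum_{\psi\in\mathcal D}\pi(\psi)\,\psi(i). \tag{3}$$
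This model is affine in $(v,\pi)$. We train it online and explore by inverse gap weighting, as in SquareCB (Foster & Rakhlin, 2020).

> **Algorithm 1** Anchored-NeuralCB
>
> **Input:** source network $b$; radii $R,S$; horizon $T$; number of anchors $k$.
>
> **Initialization:** Set $v_1=0$ and let $\pi_1$ be uniform on $\mathcal D$. Set $E=S\sqrt{p\Lambda T}+T\varepsilon^2$, $\gamma=\sqrt{KT/E}$, $\eta_1=S/(2G\sqrt T)$ and $\eta_2=\sqrt{\log|\mathcal D|/(2T)}$.
>
> **For** $t=1,\dots,T$:
> 1. For each current candidate $i$, let $\hat y_i$ be $g_{v_t,\pi_t}(i)$ clipped to $[-1,1]$. Let $\hat\imath$ maximize $\hat y_i$.
> 2. Choose each $i\ne\hat\imath$ with probability $1/(K+\gamma(\hat y_{\hat\imath}-\hat y_i))$, and choose $\hat\imath$ otherwise. Call the choice $i_t$.
> 3. Observe $Y_t$ and set $\ell_t=\hat y_{i_t}-Y_t$.
> 4. Let $v_{t+1}$ be the projection of $v_t-\eta_1\ell_t\phi_b(x_{i_t})$ onto the ball of radius $S$.
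> 5. Let $\pi_{t+1}(\psi)\propto\pi_t(\psi)\exp(-\eta_2\ell_t\psi(i_t))$.

The algorithm uses $O(p^2d\,(4mn)^{k+3})$ arithmetic operations.

## 4 Regret Analysis

### 4.1 Assumptions and main result

**Assumption 4.1 (Candidates).** All candidates satisfy $\|x_i\|\le1$. The list $x_1,\dots,x_n$ is fixed independently of $\theta_0$ and is revealed round by round.

**Assumption 4.2 (Source and target).** We have $\|b-\theta_0\|\le R$. On the candidates, $r_{\rm tar}=f(\cdot;\theta_*)$ for some $\theta_*$ with $\|\theta_*-b\|\le S$. The radii are known and satisfy $1\le R\le\sqrt m$ and $0<S\le R$. Both $b$ and $\theta_*$ are fixed before round 1, and both may depend on $\theta_0$ and on the candidate list.

**Assumption 4.3 (Rewards).** Whichever candidate is selected, $Y_t\in[-1,1]$, and its mean given the instance, the past and $z_t$ is $r_{\rm tar}(z_t)$.

For example, consider the source objective of Anonymous (2027). In our scaling it is half the mean squared error plus $\frac{\lambda_{\rm src}}2\|\theta-\theta_0\|^2$. With labels in $[-1,1]$, any $b$ that improves on $\theta_0$ satisfies $\|b-\theta_0\|\le\lambda_{\rm src}^{-1/2}$, whatever the size of the source sample.

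**Theorem 4.4 (Regret of Anchored-NeuralCB).** *Under Assumptions 4.1–4.3, for every $k\ge0$,*
$$\mathbb E R_T\le C\Lambda\sqrt{(k+1)K}\left[S^{1/2}T^{3/4}+TS\Big(\frac R{\sqrt m}\Big)^{\frac{k+1}{k+3}}\right]+1. \tag{4}$$
*The expectation includes the initialization.*

We draw three consequences.

- **How much width is sufficient?** The first term of (4) dominates once
$$m\ge R^2\,(S\sqrt T)^{(k+3)/(k+1)}.$$
The case $k=0$ is ordinary linearization and asks for $m\ge R^2S^3T^{3/2}$. One anchor lowers this to $R^2S^2T$. The limit is $SR^2\sqrt T$, and Section 5 gives a matching conditional lower bound.

- **What does transfer contribute?** A cold start has $b=\theta_0$ and $S=R$. A good source network multiplies the first term by $\sqrt{S/R}$ and the second by $S/R$. It reduces both the exploration cost and the sufficient width.

- **Relation to Transfer-NeuralUCB.** That analysis works through a representation $r_{\rm tar}-f_b=\phi_b^\top u_*$. Our proof also covers such rewards when $\|u_*\|\le S$, because they lie in the model (3). The bound (4) involves neither a smallest kernel eigenvalue nor the source sample size. It is a worst-case bound, whereas the earlier bound allows any depth and can be smaller when the effective dimension is low and the width is very large.

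### 4.2 Proof, part I: from approximation to regret

The first step is a standard reduction.

**Lemma 4.5.** *Fix an instance that satisfies Assumption 4.3, with $\|x_i\|\le1$ and $\|\phi_b(x_i)\|\le G$ for all $i$. Suppose that some model (3) satisfies $\max_i|g_{v,\pi}(i)-r_{\rm tar}(x_i)|\le C\varepsilon$. Then Algorithm 1 has $\mathbb ER_T\le C'\sqrt{KTE}$, where $C'$ depends only on $C$.*

### 4.3 Proof, part II: approximation around the source model

The main step shows that one dictionary approximates the whole ball around $b$.

**Theorem 4.6 (Anchored approximation).** *Let Assumption 4.1 hold, with $1\le R\le\sqrt m$ and $0<S\le R$. With probability at least $1-1/n$ over $\theta_0$, the following holds for all $b$ and $\theta_*$ with $\|b-\theta_0\|\le R$ and $\|\theta_*-b\|\le S$. We have $\max_i\|\phi_b(x_i)\|\le G$, and there is a distribution $\pi$ on $\mathcal D$ such that*
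$$\max_{i\le n}\big|f(x_i;\theta_*)-g_{\theta_*-b,\,\pi}(i)\big|\le C\sqrt{k+1}\;\Lambda\,S\,\rho^{\frac{k+1}{k+3}}. \tag{5}$$

The proof measures the part of a slab that anchors cannot explain. For a distribution $\mu$ on $[n]$, define the *defect*
$$D(w,\alpha,\mu)=\min_{|I|\le k}\ \sum_{i=1}^n\mu_i\,\mathbf 1\{|w^\top x_i|\le\alpha\}\operatorname{dist}_I(i). \tag{6}$$
It lies in $[0,1]$ and is nondecreasing in $\alpha$. Each anchor improves its tail by one power.

**Lemma 4.7 (One neuron).** *Fix the candidates, $\mu$, and $\alpha,\tau>0$. If $w\sim N(0,I_d)$, then*
$$\Pr\{D(w,\alpha,\mu)\ge\tau\}\le(e\alpha/\tau)^{p}.$$

A bound at every candidate requires distributions $\mu$ that are chosen after the weights are drawn. The next lemma shows that this freedom affects few neurons.

**Lemma 4.8 (All distributions).** *Let Assumption 4.1 hold, and fix $\alpha>0$ and $\tau\in(0,1]$. With probability at least $1-e^{-\Lambda}$, every distribution $\mu$ on $[n]$ satisfies*
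$$\#\{j:D(w_j^0,\alpha,\mu)\ge\tau\}\le2m\Big(\frac{2e\alpha}\tau\Big)^{p}+\frac{20p\Lambda^2}\tau .$$

These four statements are proved in Appendices C and D.

*Proof of Theorem 4.4.* On the event of Theorem 4.6, Lemma 4.5 bounds the conditional expected regret by
$$C\sqrt{KTE}\le C\sqrt K\big[(p\Lambda)^{1/4}S^{1/2}T^{3/4}+T\varepsilon\big].$$
The complementary event contributes at most $2T/n\le1$. □

**Remark 4.9 (Learned features).** The candidates may be the outputs of any frozen network that is independent of $\theta_0$ and maps into the unit ball. The results then apply to fine-tuning a two-layer head on top of it.

## 5 Lower Bounds

### 5.1 The width threshold

With unlimited computation, the width plays no role beyond logarithms.

**Proposition 5.1 (Statistical rate).** *Under Assumptions 4.1–4.3, some algorithm, not necessarily efficient, has*
$$\mathbb ER_T\le C\Lambda\sqrt K\,S^{1/2}T^{3/4}+1.$$
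*Conversely, let $K=2$ and $S\ge T^{-1/2}$. Every algorithm has $\mathbb ER_T\ge c\min\{T,S^{1/2}T^{3/4}\}$ on some instance that satisfies these assumptions and has $d\le T$.*

For efficient algorithms we use the decision form of a standard cryptographic assumption (Blum et al., 1993).

**Assumption 5.2 (LPN).** Let $y$ be uniform in $\{0,1\}^N$. An LPN sample is a pair $(x,(-1)^{x^\top y}\zeta)$, where $x$ is uniform in $\{0,1\}^N$ and $\zeta$ is an independent sign with mean $1/2$. No randomized polynomial-time algorithm distinguishes such samples from samples with independent fair labels, with advantage $1/20$ for all large $N$.

A *polynomial regime* has $K=2$, $d\le T$ and
$$m=2\lceil T^{\mathsf m}/2\rceil,\qquad R=T^{\mathsf r},\qquad S=T^{\mathsf s},$$
for fixed rational exponents with $0<\mathsf r\le\mathsf m/2$ and $-1/2\le\mathsf s\le\mathsf r$.

An efficient learner is a randomized Turing machine that runs in time polynomial in $T$ and reads its real inputs to polynomially many bits. Algorithm 1 fits this model. One rounds the inputs, orthogonalizes exactly over the rationals, and computes the remaining quantities with exponentially small error.

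**Theorem 5.3 (Computational lower bound).** *Let Assumption 5.2 hold. In every polynomial regime and for every $\delta>0$, no efficient learner has*
$$\mathbb ER_T=O\Big(T^{1-\delta}\min\Big\{1,\frac{SR}{\sqrt m}\Big\}\Big)$$
*uniformly over the instances that satisfy Assumptions 4.1–4.3.*

The hard source network is the initialization with some hidden weights set to zero.

Define the *regret exponent* of a class of algorithms as the infimum of all $a$ for which some member has worst-case expected regret $O(T^a)$.

**Corollary 5.4 (Width threshold).** *In every polynomial regime, the regret exponent of unrestricted algorithms is $\min\{1,\ \frac34+\frac{\mathsf s}2\}$. Under Assumption 5.2, the regret exponent of efficient algorithms is*
$$\min\Big\{1,\ \max\Big\{\frac34+\frac{\mathsf s}2,\ \ 1+\mathsf s+\mathsf r-\frac{\mathsf m}2\Big\}\Big\}.$$
*For $\mathsf s<1/2$, these agree if and only if $\mathsf m\ge\frac12+\mathsf s+2\mathsf r$.*

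*Proof.* The first claim is Proposition 5.1 together with $R_T\le2T$. For the second, the upper bound is Theorem 4.4 with $k$ an arbitrarily large constant. The lower bound is the larger of those in Proposition 5.1 and Theorem 5.3. □

### 5.2 Tangent features alone are insufficient

One might hope to reach accuracy near $m^{-1/2}$ by fitting the tangent model with better coefficients than the Taylor coefficients. This fails, even with coefficients of unrestricted norm.

**Proposition 5.5.** *Let $d=6$, $b=\theta_0$ and $R=S=1$. For all large $m$ there is a distribution $P$ on the unit ball, independent of $\theta_0$, with the following property. With probability at least $0.9$, some $\theta_*$ with $\|\theta_*-b\|\le1$ satisfies*
$$\inf_v\ \mathbb E_{z\sim P}\big|f(z;\theta_*)-f_b(z)-v^\top\phi_b(z)\big|\ge c\,m^{-29/70}.$$

For $k\ge9$, the error (5) on polynomially many candidates drawn from $P$ is smaller by a power of $m$.

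## 6 Conclusion

We introduced anchored corrections, which reduce the finite-width error of fine-tuning a two-layer ReLU network from $S\rho^{1/3}$ to nearly $S\rho$. They run in polynomial time and apply to any bounded candidates that are independent of the initialization. Under LPN this determines the efficient regret exponent in every polynomial regime. Below width $SR^2\sqrt T$, whenever the statistical rate is sublinear, that rate is out of reach of efficient algorithms.

The algorithm is a theoretical construction whose running time is exponential in $k$, and we have not tested it experimentally. We did not optimize the dependence on $K$. The computational lower bound requires a growing radius $R$ and does not cover constant $R$. The main open question is whether the same threshold holds when all layers of a deep network are fine-tuned.

## A Related Work

**Neural bandits and transfer.** Zhou et al. (2020) and Anonymous (2027) measure rewards in a tangent-kernel norm and take the width to be a high power of the horizon. We take the source-centered formulation from the latter, but let the target be any nearby network. Deb et al. (2024) combine wide networks with SquareCB. Cheung & Lyu (2024) and Han et al. (2026) study biased offline data in multi-armed and linear bandits, where no width is involved.

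**Linearization and its refinements.** The ReLU error bound $R^{4/3}m^{-1/6}$ comes from Allen-Zhu et al. (2019) and Cao & Gu (2019). X. Chen et al. (2021) use linearization to compete online with a ball of networks. Smooth activations have error of order $m^{-1/2}$ (Liu et al., 2020). Cai et al. (2019) obtain root-mean-square error of order $m^{-1/4}$ for ReLU under a regularity condition on the inputs. Theorem 4.6 approaches the smooth rate for ReLU, uniformly and without such a condition.

Bai & Lee (2020) study higher-order expansions. Bach (2017) and Pilanci & Ergen (2020) convexify two-layer networks, at a cost that is in general exponential in the dimension or rank of the data. Our dictionary enumerates only $k$ dimensions per neuron.

**Statistical and computational complexity.** Daniely & Granot (2024) showed that the sample complexity of two-layer networks near a reference point depends only logarithmically on the width. See also Magen & Shamir (2023) and Lei & Xie (2026). Proposition 5.1 is a bandit counterpart of that fact and serves as our benchmark.

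Cryptographic hardness of learning shallow networks is known (Daniely & Vardi, 2021), and writing parity as a sum of ReLUs is standard (see S. Chen et al., 2022). Theorem 5.3 uses this device at an amplitude that Theorem 4.4 shows to be essentially the largest possible.

**Techniques.** The volume weights in Lemma 4.7 follow the idea of volume sampling (Deshpande et al., 2006) and of the Blaschke–Petkantschin formula. Lemma 4.8 sparsifies a mixed strategy in the manner of Lipton & Young (1994).

## B Imported Results

**Fact B.1 (Zinkevich, 2003; Cesa-Bianchi & Lugosi, 2006, Theorem 2.2).** Consider $T$ rounds with arbitrary linear losses.

- Projected gradient descent from $0$ on a ball of radius $S$, with gradients of norm at most $2G$ and step $S/(2G\sqrt T)$, has regret at most $2GS\sqrt T$.
- Exponential weights on $M$ experts, with losses in $[-2,2]$ and rate $\sqrt{\log M/(2T)}$, has regret at most $2\sqrt{2T\log M}$.

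**Fact B.2 (Foster & Rakhlin, 2020, Lemma 3).** Let $Q$ be the distribution in step 2 of Algorithm 1. For every vector $r$ of mean rewards,
$$\sum_iQ_i\big(\max_{i'}r_{i'}-r_i\big)\le\frac{2K}\gamma+\frac\gamma4\sum_iQ_i(\hat y_i-r_i)^2 .$$

**Fact B.3 (Rakhlin et al., 2015).** Let $\varphi(z,t)$ be continuous, 1-Lipschitz in $t$, and zero at $t=0$. There is a rule that chooses functions $h_t$ with values in $[-1,1]$ from the past, such that for all sequences with $\|z_t\|\le1$ and $|\ell_t|\le2$,
$$\sum_{t\le T}\ell_th_t(z_t)-\min_{\|u\|\le1}\sum_{t\le T}\ell_t\,\varphi(z_t,u^\top z_t)\le C\sqrt T\log^{3/2}(eT).$$
This combines three of their results. Minimax regret is at most twice the sequential Rademacher complexity. That complexity is $O(\sqrt T)$ for the unit ball. Lipschitz composition costs a factor $O(\log^{3/2}(eT))$. The function $h_t$ is the mean prediction of the resulting randomized strategy.

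## C Proof of Theorem 4.6

### C.1 Lemma 4.7

Write $\chi_i=\mathbf 1\{|w^\top x_i|\le\alpha\}$. Let $\operatorname{vol}$ denote the square root of the Gram determinant, and define
$$\Xi=\sum_{i_1<\dots<i_p}\operatorname{vol}(x_{i_1},\dots,x_{i_p})\prod_{l=1}^p\mu_{i_l}\chi_{i_l}.$$

**Step 1 (expectation).** If $x_{i_1},\dots,x_{i_p}$ are linearly independent, the vector $(w^\top x_{i_l})_{l\le p}$ has density at most $(2\pi)^{-p/2}/\operatorname{vol}$. Thus every tuple satisfies
$$\operatorname{vol}\cdot\ \mathbb E\prod_l\chi_{i_l}\le(2\alpha)^p(2\pi)^{-p/2}\le\alpha^p .$$
Since $\sum_{i_1<\dots<i_p}\prod_l\mu_{i_l}\le1/p!$, we get $\mathbb E\,\Xi\le\alpha^p/p!$.

**Step 2 (a large defect forces a large $\Xi$).** Suppose $D(w,\alpha,\mu)\ge\tau$. Consider a chain $0=i_0<i_1<\dots<i_l$ with $0\le l\le k$. For $i>i_l$ put
$$\omega(i)=\mu_i\chi_i\operatorname{dist}\big(x_i,\operatorname{span}\{x_{i_1},\dots,x_{i_l}\}\big).$$
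Call the extension of the chain by $i$ *early* if $\sum_{i_l<s<i}\omega(s)<\tau/p$.

Suppose the chain was built by early extensions, and use $I=\{i_1,\dots,i_l\}$ in (6). The anchors contribute zero, and each of the $l$ gaps before them contributes less than $\tau/p$. The whole sum is at least $\tau$, so
$$\sum_{i>i_l}\omega(i)\ge\tau-k\tau/p=\tau/p .$$
The early indices run up to and including the first index at which the partial sum reaches $\tau/p$. Their total weight is therefore at least $\tau/p$.

Volume is the product of the successive distances to the preceding spans. Hence the product of the $p$ weights along a chain is that chain's term in $\Xi$. Summing over chains of early extensions, from the last index backwards, gives $\Xi\ge(\tau/p)^p$.

**Step 3.** Markov's inequality and $p^p/p!\le e^p$ give the claim. □

### C.2 Lemma 4.8

Let $h=\lceil8p\Lambda/\tau\rceil$. Let $\mathcal M$ be the set of empirical distributions of $h$ indices from $[n]$. This set does not depend on $\theta_0$, and $|\mathcal M|\le n^h$.

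**Step 1 (reduction to $\mathcal M$).** Fix any weights and any $\mu$, and let $J=\{j:D(w_j^0,\alpha,\mu)\ge\tau\}$. Draw $h$ independent indices from $\mu$.

For $j\in J$ and an anchor set $I$, the variable $\mathbf 1\{|w_j^{0\top}x_i|\le\alpha\}\operatorname{dist}_I(i)$ lies in $[0,1]$ and has mean at least $\tau$. By the Chernoff bound, its empirical mean is below $\tau/2$ with probability at most $e^{-h\tau/8}\le(4mn)^{-p}$.

There are at most $m(n+1)^k<(4mn)^p$ pairs $(j,I)$. So some $\hat\mu\in\mathcal M$ satisfies $D(w_j^0,\alpha,\hat\mu)\ge\tau/2$ for all $j\in J$.

**Step 2 (union bound).** Fix $\hat\mu\in\mathcal M$, and let $X$ count the $j\le m/2$ with $D(w_j^0,\alpha,\hat\mu)\ge\tau/2$. Then $X$ is binomial, and Lemma 4.7 gives $\mathbb EX\le\frac m2(2e\alpha/\tau)^p$.

Since $\mathbb Ee^X\le e^{2\mathbb EX}$, we have $\Pr\{X\ge2\mathbb EX+x\}\le e^{-x}$. Take $x=h\log n+\Lambda\le10p\Lambda^2/\tau$ and a union bound over $\mathcal M$. By the pairing, the count over all $m$ neurons is $2X$. Together with Step 1 this proves the lemma. □

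### C.3 Theorem 4.6

**Step 1 (the event).** Apply Lemma 4.8 for each $\tau=2^{-l}$ with $0\le l\le\lceil\log_2m\rceil$, using
$$\alpha_\tau=\frac\tau{2e}\Big(\frac\rho\tau\Big)^{2/(p+2)} .$$
There are at most $m$ such values of $\tau$. Also require $|w_j^{0\top}x_i|\le2\sqrt\Lambda$ for all $i,j$. The total failure probability is at most $me^{-\Lambda}+mne^{-2\Lambda}\le1/n$.

The rest of the proof is deterministic on this event. First,
$$\|\phi_b(x_i)\|\le\Big(\frac1m\sum_j(w_j^\top x_i)^2\Big)^{1/2}+\Big(\frac1m\sum_ja_j^2\Big)^{1/2}\le(2\sqrt\Lambda+\rho)+(1+\rho)\le G .$$

**Step 2 (decomposition).** Write $\theta_*=(a_j+c_j,\ w_j+u_j)_{j\le m}$. For a candidate $x$, put
$$\Delta_j=\sigma((w_j+u_j)^\top x)-\sigma(w_j^\top x),\qquad\kappa_j=\kappa(w_j^\top x,u_j^\top x).$$
Expanding the network gives the identity
$$f(x;\theta_*)=f_b(x)+(\theta_*-b)^\top\phi_b(x)+\frac1{\sqrt m}\sum_ja_j^0\kappa_j+\frac1{\sqrt m}\sum_j\big[(a_j-a_j^0)\kappa_j+c_j\Delta_j\big]. \tag{7}$$
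Both $|\kappa_j|$ and $|\Delta_j|$ are at most $\|u_j\|$. By Cauchy–Schwarz, the last term has absolute value at most $(R+S)S/\sqrt m\le2S\rho$. It remains to approximate the sum that contains $a_j^0\kappa_j$.

**Step 3 (the error of anchoring).** Put $\alpha_j=\|u_j\|+\|w_j-w_j^0\|$, so that $\sum_j\alpha_j^2\le(S+R)^2\le4m\rho^2$. For every anchor set $I$,
$$\big|\kappa(w_j^\top x_i,u_j^\top x_i)-\kappa(w_j^\top x_i,u_j^\top\Pi_{I,i}x_i)\big|\le\|u_j\|\,\mathbf 1\{|w_j^{0\top}x_i|\le\alpha_j\}\operatorname{dist}_I(i). \tag{8}$$
Indeed, if the indicator is zero, then $|w_j^\top x_i|\ge\|u_j\|$ and both terms vanish by (1). Otherwise (8) is the Lipschitz bound in (1).

**Step 4 (the defects are small in mean square).** Fix any $\mu$, and write $D_j=D(w_j^0,\alpha_j,\mu)$. If $D_j\ge\tau$, then either $\alpha_j>\alpha_\tau$ or $D(w_j^0,\alpha_\tau,\mu)\ge\tau$. Thus, for each $\tau$ from Step 1,
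$$\#\{j:D_j\ge\tau\}\le\frac{4m\rho^2}{\alpha_\tau^2}+2m\Big(\frac{2e\alpha_\tau}\tau\Big)^p+\frac{20p\Lambda^2}\tau=(16e^2+2)\,m\Big(\frac\rho\tau\Big)^{2\beta}+\frac{20p\Lambda^2}\tau .$$
Each $D_j$ is either below $1/m$ or lies in $[\tau,2\tau)$ for one of these $\tau$. Moreover,
$$\sum_\tau\tau^{2-2\beta}\le\sum_{l\ge0}2^{-4l/(p+2)}\le Cp .$$
Therefore
$$\frac1m\sum_jD_j^2\le\frac1{m^2}+\frac1m\sum_\tau4\tau^2\,\#\{j:D_j\ge\tau\}\le Cp\Big(\rho^{2\beta}+\frac{\Lambda^2}m\Big).$$
Since $m^{-1/2}\le\rho\le\rho^\beta$, Cauchy–Schwarz gives
$$\frac1{\sqrt m}\sum_j\|u_j\|D_j\le C\varepsilon\qquad\text{for every }\mu. \tag{9}$$

**Step 5 (minimax).** Consider the finite zero-sum game in which one player picks $i\in[n]$, the other picks anchor sets $(I_1,\dots,I_m)$, and the first player receives
$$\frac1{\sqrt m}\sum_j\|u_j\|\,\mathbf 1\{|w_j^{0\top}x_i|\le\alpha_j\}\operatorname{dist}_{I_j}(i).$$
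Against a mixed strategy $\mu$, the second player's best response yields the left side of (9). By the minimax theorem, some distribution over $(I_1,\dots,I_m)$ keeps the expected payoff at most $C\varepsilon$ for every $i$. Let $\nu_j$ be its marginals. By (8), for every $i$,
$$\Big|\frac1{\sqrt m}\sum_ja_j^0\Big[\kappa(w_j^\top x_i,u_j^\top x_i)-\mathbb E_{I\sim\nu_j}\,\kappa(w_j^\top x_i,u_j^\top\Pi_{I,i}x_i)\Big]\Big|\le C\varepsilon. \tag{10}$$

**Step 6 (rounding).** Let $s_j$ be the smallest dictionary scale that is at least $\|u_j\|$. Then $s_j\le\|u_j\|+S/m$, so
$$m^{-1/2}\sum_js_j\le\Big(\sum_js_j^2\Big)^{1/2}\le2S .$$
For each $I$, let $q_{j,I}$ be the vector $(e_l^\top u_j/s_j)_l$, padded with zeros and rounded towards zero to the grid $m^{-1}\mathbb Z$. Its norm is at most one. Since $u_j^\top\Pi_{I,i}x_i=\sum_l(e_l^\top u_j)\,\xi_I(i)_l$, we have
$$\big|u_j^\top\Pi_{I,i}x_i-s_j\,q_{j,I}^\top\xi_I(i)\big|\le s_j\sqrt k/m .$$

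Give weight $s_j\nu_j(I)/(2S\sqrt m)$ to the function (2) with sign $a_j^0$ and indices $(j,I,s_j,q_{j,I})$. These weights sum to at most one. Put the remainder on the zero function, and call the result $\pi$.

By (7) and (10), the error in (5) is at most $2S\rho+C\varepsilon+2S\sqrt k/m\le C'\varepsilon$. □

## D Proof of Lemma 4.5

Let $g_*$ be the approximating model, and write $g_t=g_{v_t,\pi_t}$. Since $|\ell_t|\le2$, Fact B.1 gives, on every trajectory,
$$\sum_t\ell_t\big(g_t(i_t)-g_*(i_t)\big)\le B:=2GS\sqrt T+4S\sqrt{2T\log|\mathcal D|}\le CS\sqrt{p\Lambda T}. \tag{11}$$

Put $r_t=r_{\rm tar}(x_{i_t})$ and $\delta_t=\hat y_{i_t}-r_t$. The conditional mean of $\ell_t$, given the past and $i_t$, is $\delta_t$. Since $r_t\in[-1,1]$, clipping gives $\delta_t(g_t(i_t)-\hat y_{i_t})\ge0$. Hence
$$\delta_t\big(g_t(i_t)-g_*(i_t)\big)\ge\delta_t^2+\delta_t\big(r_t-g_*(i_t)\big)\ge\tfrac12\delta_t^2-\tfrac12(C\varepsilon)^2 .$$

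Taking expectations in (11) yields $\mathbb E\sum_t\delta_t^2\le2B+T(C\varepsilon)^2=O(E)$. Fact B.2 now gives
$$\mathbb ER_T\le\frac{2KT}\gamma+O(\gamma E)=O(\sqrt{KTE}).\qquad\square$$

## E Proof of Theorem 5.3

Suppose that an efficient learner has the stated regret. Fix an integer $A$ with $A\mathsf r\ge2$ and $A\delta\ge4$. For LPN length $N\ge3$, put $d=N+2$ and $T=d^A$. Then $R\ge2d$. Set
$$J=\Big\lfloor\frac{R^2}{4d^2}\Big\rfloor\ge\frac{R^2}{9d^2},$$
and let $\Delta$ be the largest power of two not exceeding $\min\{1,S\rho\}/(12d^3)$. For large $N$, the learner's expected regret is at most $\Delta T/2$.

**Step 1 (source network).** Let $b$ be $\theta_0$ with the hidden weights of the first $Jd\le m/2$ pairs set to zero. Then $f_b=0$.

The squared distance $\|b-\theta_0\|^2$ is twice a chi-squared variable with $Jd^2\ge25$ degrees of freedom. By Chebyshev's inequality, the event $\mathcal E=\{\|b-\theta_0\|^2\le4Jd^2\}$ has probability at least $0.9$. On $\mathcal E$ we have $\|b-\theta_0\|\le R$. Off $\mathcal E$ we use $b=\theta_*=\theta_0$ instead, so the instance is always admissible.

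**Step 2 (candidates).** Round $t$ draws a uniform $x\in\{0,1\}^N$ and offers $z=(x,a,1)/\sqrt d$ for $a\in\{0,1\}$. These vectors lie in the unit ball and are independent of $\theta_0$.

**Step 3 (target).** For integers $0\le h\le N+1$,
$$(-1)^h=\sum_{l=-1}^Nc_l\,\sigma(h-l),\qquad c_{-1}=1,\quad c_0=-3,\quad c_l=4(-1)^{l+1}\ \ (l\ge1).$$
Fix a secret $y$, and take $h=x^\top y+a$. Then $h-l=q_l^\top z$, where $q_l=\sqrt d\,(y,1,-l)$ has norm at most $d^{3/2}$.

Assign $J$ zeroed pairs to each of the $d$ values of $l$. In each pair, take the neuron whose output weight has the sign of $c_l$, and give it the hidden weight $(\Delta\sqrt m/J)|c_l|\,q_l$. The resulting parameter satisfies
$$f(z;\theta_*)=\Delta(-1)^{x^\top y+a},\qquad\|\theta_*-b\|\le4\Delta d^2\sqrt{m/J}\le12\Delta d^3/\rho\le S .$$

**Step 4 (distinguisher).** We are given $T$ labeled samples $(x^{(t)},\chi_t)$. Draw $\theta_0$ to the precision that the learner reads. If $\mathcal E$ fails, output a fair coin.

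Otherwise run the learner on $b$ and the candidates of Step 2, built from the $x^{(t)}$. Neither requires $y$. When the learner chooses arm $a_t$, return $(-1)^{a_t}\chi_t$ with probability $2\Delta$ and a fair sign otherwise. Finally, pick a uniform $t$ and accept if $(-1)^{a_t}\chi_t=1$.

With fair labels, $\chi_t$ is independent of $a_t$, so the acceptance probability is $1/2$.

With LPN labels, the rewards have exactly the means of Step 3. The regret of round $t$ is $\Delta\big(1-(-1)^{y^\top x^{(t)}+a_t}\big)$. The acceptance probability is therefore
$$\frac12+\frac14\Big(\Pr(\mathcal E)-\frac{\mathbb E[R_T\mathbf 1_{\mathcal E}]}{\Delta T}\Big)\ge\frac12+\frac1{10}.$$
Finite-precision sampling changes this by $o(1)$. The distinguisher runs in time polynomial in $N$, which contradicts Assumption 5.2. □

## F Proofs of Propositions 5.1 and 5.5

### F.1 Proposition 5.1

**Upper bound.** For each neuron $j$ and each dictionary scale $s$, let
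$$\varphi_{j,s}(z,t)=\big[\sigma(w_j^\top z+st)-\sigma(w_j^\top z)\big]/s .$$
With the notation of Appendix C.3, we have the identity
$$f(z;\theta_*)-f_b(z)=\frac1{\sqrt m}\sum_jc_j\,\sigma(w_j^\top z)+\sum_j\frac{(a_j+c_j)s_j}{\sqrt m}\ \varphi_{j,s_j}\big(z,u_j^\top z/s_j\big).$$
The first sum is $v^\top\phi_b(z)$ for some $\|v\|\le S$. Since $\|a+c\|\le3\sqrt m$, the absolute coefficients of the second sum total at most $6S$.

Run the rule of Fact B.3 for each of the $2m^2$ functions $\pm\varphi_{j,s}$. In Algorithm 1, use their current predictions as the dictionary, and replace $2S$ by $6S$ in (3). On the event of Theorem 4.6, inequality (11) then holds with $g_*=r_{\rm tar}$ and $B=CS\Lambda^{3/2}\sqrt T$. The argument of Appendix D, with no approximation error and $\gamma=\sqrt{KT/B}$, gives regret $O(\sqrt{KTB})$. The complementary event contributes at most one.

**Lower bound.** Let
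$$h=\lceil\sqrt T/S\rceil\le T,\qquad d=\lceil T/h\rceil,\qquad\Delta=1/(4\sqrt h).$$
Split the rounds into $d$ blocks of length at most $h$. Block $i$ offers $\pm\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector.

Take $b=\theta_0$. For a uniform $\omega\in\{\pm1\}^d$, obtain $\theta_*$ by adding $2\Delta\omega/\sqrt m$ to each $w_j^0$ with $j\le m/2$. Then
$$\|\theta_*-b\|^2=2d\Delta^2\le T/(4h^2)\le S^2 .$$
Since $\sigma(t)-\sigma(-t)=t$, the two means in block $i$ differ by exactly $\Delta\omega_i$. Both lie in $[-\Delta,\Delta]$, and they depend on $\omega$ only through $\omega_i$.

Use rewards in $\{\pm1\}$, and condition on $\theta_0$ and the other coordinates of $\omega$. The Kullback–Leibler divergence between the two values of $\omega_i$ is at most $4\Delta^2/(1-\Delta^2)$ per round, hence at most $1/3$ over the block. By Pinsker's inequality, the learner picks the worse arm with probability at least $1/4$ in each round. Its regret, averaged over $\omega$, is at least $\Delta T/4\ge c\min\{T,S^{1/2}T^{3/4}\}$. □

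### F.2 Proposition 5.5

Let $h=c_0m^{-1/5}$ for a small constant $c_0\le1/3$. Let $P$ be the law of $z=(y,lh)/\sqrt2$, where $y$ is uniform on the unit sphere of $\mathbb R^5$ and $l$ is independent and uniform on $\{-3,\dots,3\}$. Define
$$\mathcal Lg=\sum_{l=-3}^3(-1)^l\binom6{l+3}\,\mathbb E_y\,g\big((y,lh)/\sqrt2\big).$$
Then $|\mathcal Lg|\le140\,\mathbb E_P|g|$.

**Step 1 ($\mathcal L$ annihilates the tangent features).** Write $w=(\bar w,w')\in\mathbb R^5\times\mathbb R$. For $\bar w\ne0$, the variable $\bar w^\top y$ has density proportional to $1-t^2/\|\bar w\|^2$ on $|t|\le\|\bar w\|$. The second derivative of $t\mapsto\mathbb E_y\,\sigma(\bar w^\top y+t)$ is this density, so the function is a quartic polynomial on that interval.

A sixth difference annihilates quartics. Hence $\mathcal L[\sigma(w^\top\cdot)]=0$ on the open cone $\{\|\bar w\|>3h|w'|\}$. Differentiating in $w$ shows that $\mathcal L$ also annihilates each coordinate of $\mathbf 1\{w^\top z>0\}z$ on this cone.

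A Gaussian $w$ falls outside the cone with probability at most $Ch^5$. For small $c_0$, all initial neurons lie in the cone with probability at least $0.95$. On that event $\mathcal L$ vanishes on $f_b+v^\top\phi_b$ for every $v$.

**Step 2 ($\mathcal L$ detects the target).** A Gaussian $w$ satisfies $\|\bar w\|\le m^{-1/7}$ and $w'\ge1$ with probability at least $cm^{-5/7}$. Let $J=\lfloor c_1m^{2/7}\rfloor$ for a small constant $c_1\le1$. For large $m$, with probability at least $0.95$, at least $J$ of the neurons $j\le m/2$ have this property.

Obtain $\theta_*$ by setting $\bar w_j=0$ for $J$ of these neurons. Then $\|\theta_*-b\|^2\le Jm^{-2/7}\le1$.

By Step 1, only the moved neurons contribute to $\mathcal Lf(\cdot;\theta_*)$. Since $\sum_{l=1}^3(-1)^l\binom6{l+3}\,l=-6$, we obtain
$$|\mathcal Lf(\cdot;\theta_*)|\ge\frac{6Jh}{\sqrt{2m}}\ge c\,m^{2/7-1/5-1/2}=c\,m^{-29/70}.$$
Applying $|\mathcal Lg|\le140\,\mathbb E_P|g|$ to $g=f(\cdot;\theta_*)-f_b-v^\top\phi_b$ completes the proof. □
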